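# On the Limits of Compression in Dropout Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mianjy and Arora (2020) showed that dropout training of a two-layer ReLU network, on data with tangent-kernel margin $\gamma$, visits accurate sub-networks. Their guarantee uses at least $\gamma^{-8}$ neurons. We show that in their regime the smallest accurate sub-network has $\tilde\Theta(\gamma^{-4})$ neurons in the worst case, and $\tilde\Theta(\gamma^{-10/3})$ when the distribution is even in the input. The lower bounds hold for every iterate, dropout rate and mask, even if the top layer is refitted. The upper bounds are attained before training begins.

## 1 Introduction

Dropout (Srivastava et al., 2014) trains a network through random sub-networks, so it is natural to view it as a way of making a network smaller. Mianjy and Arora (2020) gave this view a theorem. Suppose the neural tangent kernel (NTK) separates the data with margin $\gamma$, and each neuron is kept with probability $q$. Then, at width $m=\tilde\Theta((q\gamma)^{-8})$, one of the first $T$ sub-networks visited by dropout has test error $\tilde O(1/T)$. They relate this result to post-hoc pruning and to the lottery ticket hypothesis.

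That sub-network has about $qm$ neurons, and its mask is drawn without looking at the data. A carefully chosen mask may be much smaller. We ask how small it can be, and how much of the compression is due to dropout.

We answer both questions in the worst case, up to logarithmic factors. The optimal size does not depend on the dropout rate, and it is the same for the trained and the untrained network. It does depend on a symmetry of the data. Our contributions are these.

1. We construct a distribution on which every accurate sub-network of every dropout iterate has $\tilde\Omega(\gamma^{-4})$ neurons, although a network with $\tilde O(\gamma^{-1})$ neurons classifies it perfectly.
2. We show that a single mask with $\tilde O(\gamma^{-4})$ neurons, fixed at initialization, is accurate throughout training.
3. For even distributions, such as XOR, we prove matching bounds with exponent $10/3$. The upper bound uses a separator whose margin grows with the distance from a small set of anchor points, and a mask whose sampling error is cancelled at those points.

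Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the theorems, and Section 5 gives the constructions and the main lemmas. Complete proofs are in the Appendix.

## 2 Related Work

The margin assumption we use comes from Nitanda and Suzuki (2019) and Ji and Telgarsky (2020). With a paired initialization, Munteanu et al. (2022) reduced the width needed by gradient descent to $\tilde O(\gamma^{-2})$. Using alternating labels on a circle, they also proved that any two-layer network may need width $\Omega(\gamma^{-1})$. This is the strongest earlier lower bound we know of that applies to our question. Since networks of width $\tilde O(\gamma^{-2})$ suffice, our larger lower bounds must exploit where the neurons come from.

Later work on dropout treats convergence under random masks (Liao and Kyrillidis, 2022), mean-field limits (Chizat et al., 2025), and approximation by randomly masked networks (Yao, 2026). We optimize over the mask instead.

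The lottery ticket hypothesis is due to Frankle and Carbin (2019). The closest theoretical result is that of Malach et al. (2020), who showed that pruning the neurons of a random two-layer network is equivalent to a random features model, up to polynomial factors. Our $\gamma^{-4}$ upper bound is the easiest of our four bounds, and combines their idea with a smoothing argument. Yehudai and Shamir (2019) and Ferré et al. (2026) prove lower bounds for approximating a single neuron, by random features and by neuron pruning respectively. Those arguments concern function values. In classification the pruner may choose any function with the right signs, and this freedom is what produces the exponent $10/3$.

We borrow two main tools. Lemma B.2 is a special case of the majorization theorem of Lieb and Solovej (2016), and its short proof follows their induction. Our masks are built by repeated halving, a standard device in discrepancy theory, using the Gram–Schmidt walk of Bansal et al. (2018) with the augmented vectors of Harshaw et al. (2024).

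## 3 Preliminaries and Notation

Let $\mathcal D$ be a distribution of unit vectors $x\in\mathbb R^d$ with labels $y\in\{\pm1\}$. The error of a function $h$ is $\mathcal R(h)=\mathbb P\{yh(x)\le0\}$. Ties count as errors, so that the empty network is not accurate.

The network has hidden weights $W\in\mathbb R^{m\times d}$ with rows $w_r$, and fixed top weights $a_r$. At initialization, $w_{r,1}\sim\mathcal N(0,I)$ and $a_r\sim\mathrm{Unif}\{\pm1\}$, all independently. A *mask* is a diagonal $0/1$ matrix $B$, and $|B|$ is its number of ones. With $\sigma$ the ReLU, the corresponding sub-network is
$$g(W;x,B)=m^{-1/2}a^\top B\,\sigma(Wx),$$
and $\mathcal R(W;B)$ is its error.

**Assumption 1 ($\gamma$-Margin).** There is a measurable $\psi:\mathbb R^d\to\mathbb R^d$ with $\|\psi(z)\|\le1$ for all $z$ such that, for almost every $(x,y)$,
$$y\,\mathbb E_{z\sim\mathcal N(0,I)}\big[\langle\psi(z),x\rangle\,\mathbb I\{z^\top x\ge0\}\big]\ge\gamma .$$

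In the terminology of Mianjy and Arora, this is the $(q,q\gamma)$-margin assumption. We call $\mathcal D$ *even* if $(-x,y)$ has the same law as $(x,y)$.

At step $t$, dropout training draws a fresh example and a mask with independent $\mathrm{Bern}(q)$ entries. It takes a gradient step of size $\eta$ on the logistic loss of that sub-network, then applies a max-norm projection. We need only one property of the iterates $W_1,\dots,W_T$. Write
$$\mathcal W(R)=\{W:\ \|w_r-w_{r,1}\|\le R\text{ for all }r\}.$$

**Lemma 3.1** (Mianjy and Arora, 2020, Lemma 5.2 and its proof). *Run their Algorithm 1 under Assumption 1, with their max-norm radius and $1/T\le\eta\le\ln2$. Put*
$$m_*=2401\,(q\gamma)^{-8}\Big(5\ln(2\eta T)+\sqrt{44\ln(6T/\delta)}\Big)^2 .$$
*If $m\ge m_*$, then with probability at least $1-\delta-1/m$ all iterates lie in $\mathcal W\big(\tfrac1{14}(q\gamma)^2\sqrt{m_*/m}\big)$.*

### 3.1 Notation

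The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $\gamma\le\gamma_0$ for a sufficiently small absolute constant $\gamma_0$. Tildes hide powers of $\ln(mT/(\gamma\epsilon\delta))$.

A *form* is a homogeneous polynomial. We identify a form $f$ of degree $n$ with the symmetric tensor satisfying $f(x)=\langle f,x^{\otimes n}\rangle$, and $\|f\|$ is the Euclidean norm of that tensor. The product of two forms is their symmetrized tensor product, so $\|ff'\|\le\|f\|\|f'\|$. For a series of forms $f=\sum_{n\ge1}f_n$ with $\deg f_n=n$, set
$$\|f\|_*^2=\sum_n n^{5/2}\|f_n\|^2 .$$

## 4 Main Results

Our first theorem limits every method of pruning neurons from a network that stays near its initialization.

**Theorem 4.1 (Limit of Compression).** *There is an absolute constant $\epsilon_0>0$ with the following property. For each $\alpha\in\{4,10/3\}$ there is a distribution $\mathcal D_\alpha$ that satisfies Assumption 1 and is even when $\alpha=10/3$. For every $m$, with probability at least $1-\gamma/m$ over the initialization,*
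$$\mathcal R\big(x\mapsto\beta^\top\sigma(Wx)\big)\ge\epsilon_0$$
*simultaneously for all $W\in\mathcal W(\gamma^2)$ and all $\beta\in\mathbb R^m$ with at most $\gamma^{-\alpha}/\ln^6(m/\gamma)$ nonzero entries.*

The second theorem attains both exponents with the original top weights.

**Theorem 4.2 (Compression without Training).** *Suppose Assumption 1 holds. Let $\epsilon,\delta\in(0,1)$, $L=\ln(1/(\gamma\epsilon\delta))$ and $m\ge C\gamma^{-6}L^7$. With probability at least $1-\delta$ over the initialization, there is a mask $B$ such that $\mathcal R(W;B)\le\epsilon$ for all $W\in\mathcal W(\gamma^2/L^2)$, and*

1. *$|B|\le C\gamma^{-4}L^2$ in general;*
2. *$|B|\le C\gamma^{-10/3}L^5$ if $\mathcal D$ is even, or if the inputs have a constant bias coordinate $x_d=1/\sqrt2$.*

Combining the two theorems with Lemma 3.1 gives the statement for dropout.

**Corollary 4.3 (Optimal Compression of Dropout Iterates).** *In the setting of Lemma 3.1, the following hold for every $q\in(0,1]$.*

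1. *On $\mathcal D_\alpha$, with probability at least $1-\delta-2/m$, we have $\mathcal R(W_t;B)\ge\epsilon_0$ for all $t\le T$ and all masks with $|B|\le\gamma^{-\alpha}/\ln^6(m/\gamma)$.*
2. *If $m\ge L^7m_*$, then with probability at least $1-2\delta-1/m$ a single mask of the size given in Theorem 4.2 has $\mathcal R(W_t;B)\le\epsilon$ for all $t\le T$.*

The sub-network size $\tilde\Theta(q^{-7}\gamma^{-8})$ in the compression theorem of Mianjy and Arora can therefore be improved to $\tilde\Theta(\gamma^{-4})$, and no further. The corollary includes $q=1$ and $t=1$. In this regime, neither dropout nor training changes the worst-case exponent.

The lower bound does not reflect any difficulty in representing the labels. Section 5 exhibits a network with $O(\gamma^{-1}\ln(1/\gamma))$ neurons and zero error on $\mathcal D_4$. The best sub-network of a dropout iterate needs roughly the fourth power of that number.

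Taking $W=W_1$ in Theorem 4.1 also shows that fitting only the top layer can require $\tilde\Omega(\gamma^{-4})$ random ReLU features. Training the hidden layer needs only $\tilde O(\gamma^{-2})$ neurons (Munteanu et al., 2022).

The results have three limitations. The mask in Theorem 4.2 depends on $\mathcal D$, and we prove only its existence. The hard distributions have dimension polynomial in $1/\gamma$. For inputs with a bias coordinate we claim only the upper bound.

## 5 Proofs

We start with the hard distributions. Let $\rho=C_0\gamma$ for a large absolute constant $C_0$, and put
$$(p,\theta)=\begin{cases}(0,\ \rho\ln(1/\rho))&\text{if }\alpha=4,\\ (1,\ \rho^{2/3})&\text{if }\alpha=10/3,\end{cases}\qquad N=\lceil\theta/\rho^2\rceil,\quad D=\lceil\gamma^{-5}\rceil,\quad\kappa=\sqrt{\tfrac12-\rho^2}.$$
Take orthonormal vectors $u,e_0,e_1,e_1',\dots,e_N,e_N'$ and a copy of $\mathbb R^D$ orthogonal to all of them. Every input has the form
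$$x=\tau\big(e_0/\sqrt2+\kappa\xi\big)+s\tau^p\rho\,u,\tag{1}$$
where $\tau$ is an independent uniform sign. The triple $(\xi,s,y)$ comes from one of two components, each with probability $1/2$.

- **The cloud.** The vector $\xi$ is uniform on the unit sphere of $\mathbb R^D$, and $s=y$ is an independent uniform sign.
- **The gadgets.** Pick $i\in[N]$ uniformly, and pick $j=0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Set $\xi=\xi_{i,j}=\cos(j\theta)e_i+\sin(j\theta)e_i'$. The label is $y=1$ if $j=0$ and $y=-1$ otherwise, and $s=-y$.

When $p=1$, flipping $\tau$ negates $x$ and keeps $y$, so the distribution is even.

A network with $4N+4$ neurons has zero error. The cloud is classified by $u^\top x$ if $p=0$, and by $|(e_0+u)^\top x|-|(e_0-u)^\top x|$ if $p=1$. To this we add a large multiple of $\sum_i\big(\frac12\tan\theta\,|e_i^\top x|-|e_i'^\top x|\big)$, which vanishes on the cloud and has the correct sign on every gadget. Tangent features can make a similar correction.

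**Lemma 5.1.** *$\mathcal D_\alpha$ satisfies Assumption 1.*

Sparse combinations of random neurons cannot make this correction. Put $\Lambda=\ln(m/\gamma)$ and fix an integer $1\le k\le\min\{m,\gamma^{-\alpha}/\Lambda^6\}$. Call $h(x)=\beta^\top\sigma(Wx)$ *admissible* if $W\in\mathcal W(\gamma^2)$ and $\beta$ is a unit vector with at most $k$ nonzero entries. Define
$$v_0(h)=\mathbb E[yh(x)\mid\text{cloud}],\qquad v_i(h)=\mathbb E[yh(x)\mid\text{gadget }i].$$
The cloud has far more dimensions than $h$ has neurons, so $h$ fluctuates on it by a constant amount. To be accurate, $h$ needs a signal of the same size.

**Lemma 5.2.** *If $\epsilon_0$ is small enough, then with probability at least $1-e^{-2\Lambda}$ every admissible $h$ with $\mathcal R(h)\le\epsilon_0$ has $v_0(h)\ge c$.*

To a random neuron, the gadgets look like $N$ samples from the cloud with reversed labels. What the neuron gains on the cloud, it loses on the gadgets.

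**Lemma 5.3.** *With probability at least $1-Ce^{-2\Lambda}$, every admissible $h$ and every $\mathcal G\subseteq[N]$ with $|\mathcal G|\ge N/2$ satisfy*
$$v_0(h)+\frac1{|\mathcal G|}\sum_{i\in\mathcal G}v_i(h)\le C\big(\gamma^{1/3}+\Lambda^{-1/2}\big).$$

Theorem 4.1 follows by taking $\mathcal G$ to be the set of correctly classified gadgets.

The two exponents come from a variance calculation. The response of a random neuron to one gadget has variance about $\theta^3+p\rho^2$, so the cancellation persists until
$$k\approx\frac{N}{\theta^3+p\rho^2}\approx\frac{\theta}{\rho^2(\theta^3+p\rho^2)} .$$
For $p=0$ we may take $\theta$ almost as small as $\rho$, which gives $\rho^{-4}$. For $p=1$ the best choice is $\theta=\rho^{2/3}$, which gives $\rho^{-10/3}$.

For the upper bound, we turn Assumption 1 into a margin for ReLU features that is small only near a few anchor points.

**Lemma 5.4.** *Under Assumption 1 there are a function $\varphi$ with $\mathbb E\varphi(z)^2\le1$ and a nonempty set $\mathcal A$ of unit vectors such that, almost surely,*
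$$y\,\mathbb E_z[\varphi(z)\sigma(z^\top x)]\ge\mu\big(\omega+\operatorname{dist}(x,\mathcal A)\big).\tag{2}$$
*In general one can take $\mu=c\gamma^2$, $\omega=1$ and $|\mathcal A|=1$. In the second case of Theorem 4.2 one can take*
$$\mu=c\gamma^{5/3}/\ln^{3/2}(1/\gamma),\qquad\omega=\gamma^{1/3},\qquad|\mathcal A|\le\gamma^{-2}.$$

To prove the lemma, we truncate the NTK separator at a sequence of degrees. Each truncation can have the wrong sign only on a few small balls. We multiply it by a nonnegative polynomial that nearly vanishes on those balls, and add the products with geometric weights. Evenness is needed here because the odd part of a ReLU network is linear, and multiplication would destroy that property.

Sampling $k$ neurons according to $\varphi$ gives a signal of $k\mu(\omega+\operatorname{dist}(x,\mathcal A))$ and noise of order $\sqrt k$. Balancing the sample at the anchors reduces the noise to about $\sqrt k\operatorname{dist}(x,\mathcal A)+\sqrt{|\mathcal A|}$. Hence $k\approx\mu^{-2}$ neurons suffice, which is Theorem 4.2.

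## 6 Conclusion

In the regime where Mianjy and Arora proved that dropout compresses, the optimal sub-network size is $\tilde\Theta(\gamma^{-4})$, or $\tilde\Theta(\gamma^{-10/3})$ for even data. The random initialization already achieves these sizes. A better worst-case guarantee for dropout would require moving some neurons by more than $\gamma^2$. We leave open whether dropout achieves one in that larger range, and what the exact exponent is for inputs with a bias coordinate.

## A Auxiliary Theorems

We use the Chernoff and Bernstein inequalities, together with the following known results.

**Theorem A.1** (Gaussian matrices and the spherical Poincaré inequality). *For $k\le D$, all singular values of a $D\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt D$, with probability at least $1-2e^{-t^2/2}$. A $K$-Lipschitz function of a uniform unit vector in $\mathbb R^D$ has variance at most $K^2/(D-1)$.*

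**Theorem A.2** (Bercu and Touati, 2008). *If the $X_i$ are independent, centered and square integrable, then for $t,V>0$,*
$$\mathbb P\Big\{\sum_iX_i\ge t,\ \sum_i(X_i^2+\mathbb EX_i^2)\le V\Big\}\le e^{-t^2/(2V)}.$$

**Theorem A.3** (Hermite expansions; see Daniely et al., 2016, for the coefficients). *Let $z,z'$ be independent standard Gaussian vectors, and let $H_n(z)$ be the normalized Hermite tensors. The maps $f\mapsto\langle f,H_n(z)\rangle$ send the forms of degree $n$ isometrically into mutually orthogonal subspaces of $L^2$, and $\mathbb E[H_n(z\cos t+z'\sin t)\mid z]=\cos^n(t)H_n(z)$. For unit $x$,*
$$\sigma(z^\top x)=\sum_{n\ge0}\hat\sigma_n\langle H_n(z),x^{\otimes n}\rangle,\qquad\mathbb I\{z^\top x\ge0\}=\sum_{n\ge1}\sqrt n\,\hat\sigma_n\langle H_{n-1}(z),x^{\otimes(n-1)}\rangle .$$
*Here $\hat\sigma_n=0$ for odd $n\ge3$, and $cn^{-5/2}\le\hat\sigma_n^2\le Cn^{-5/2}$ for all other $n\ge1$.*

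**Theorem A.4** (Bansal et al., 2018). *Given vectors $v_r$ of norm at most one, a randomized algorithm produces signs $\varepsilon_r$ such that $\mathbb E\exp\langle\lambda,\sum_r\varepsilon_rv_r\rangle\le e^{20\|\lambda\|^2}$ for every vector $\lambda$.*

## B Proofs

**Proof of Lemma 5.1.** Write $F_\psi(x)=\mathbb E[\langle\psi(z),x\rangle\mathbb I\{z^\top x\ge0\}]$. We use repeatedly that two vectors at angle $\vartheta$ have different activation indicators with probability $\vartheta/\pi$.

Let $\psi_0=u/2$ if $p=0$, and $\psi_0(z)=\operatorname{sign}(e_0^\top z)\,u$ if $p=1$. Every input makes angle $\pi/4$ with $\tau e_0$. In both cases, therefore, $F_{\psi_0}(x)=s\rho/4$.

Fix a gadget $i$. Let $\bar x_j=e_0/\sqrt2+\kappa\xi_{i,j}$ and $I_j=\mathbb I\{z^\top\bar x_j\ge0\}$. Let $\vartheta\in[\theta/2,\theta]$ be the angle between $\bar x_0$ and $\bar x_{\pm1}$, and let $\vartheta'\le2\vartheta$ be the angle between $\bar x_1$ and $\bar x_{-1}$. Define
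$$\phi_i(z)=2I_0-I_1-I_{-1}-\frac\vartheta\pi(2I_0-1).$$
Then $|\phi_i|\le3$, $\mathbb E\phi_i=0$, and
$$\mathbb E[\phi_iI_0]=\frac{\vartheta}{2\pi},\qquad\mathbb E[\phi_iI_{\pm1}]=\frac{\vartheta'-2\vartheta}{2\pi}-\frac\vartheta\pi\Big(\frac12-\frac\vartheta\pi\Big)\le-\frac\vartheta{4\pi}.$$
A gadget point is $x=\tau\bar x_j\pm\rho u$. Its indicator differs from that of $\tau\bar x_j$ with probability at most $\rho$. Since $\theta/\rho$ is large,
$$y\tau\,\mathbb E[\phi_i\,\mathbb I\{z^\top x\ge0\}]\ge\vartheta/(4\pi)-3\rho\ge c\theta .$$
Put $\psi_1=(N\theta)^{-1/2}\sum_i\phi_ie_i$. On gadget $i$ we have $e_i^\top x=\tau\kappa\cos(j\theta)$, so $yF_{\psi_1}(x)\ge c\sqrt{\theta/N}\ge2c_1\rho$ for an absolute constant $c_1>0$. On the cloud, $F_{\psi_1}=0$.

It remains to make $\psi_1$ bounded. Conditionally on $e_0^\top z$, the indicators of different gadgets are independent. The event $I_0\ne I_1$ implies $|z^\top(\bar x_0+\bar x_1)|\le|z^\top(\bar x_0-\bar x_1)|$. These two Gaussian variables are conditionally independent. The first has bounded density, and the second is centered with standard deviation at most $\theta$. The same holds for $I_{-1}$, so the three indicators disagree with conditional probability at most $C\theta$. When they agree, $|\phi_i|\le\theta$.

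By the Chernoff bound, $\|\psi_1\|\le C_2$ outside an event of probability $e^{-N\theta}$, for an absolute constant $C_2$. Redefine $\psi_1$ to be zero on that event. Since $N\theta\ge\ln^2(1/\rho)$, this changes $F_{\psi_1}$ by at most $3\theta^{-1/2}e^{-N\theta}\le c_1\rho$. It leaves $F_{\psi_1}$ zero on the cloud.

Now $\psi=(\psi_1+c_1\psi_0)/(C_2+c_1)$ has norm at most one and margin at least $c_1\rho/(4(C_2+c_1))$. This is at least $\gamma$ when $C_0$ is large enough. ∎

**Proof of Lemma 5.2.** Apply Theorem A.1 with $t=C\sqrt{k\Lambda}$ to the $\mathbb R^D$-components of each set of $k$ initial rows, and take a union bound over the at most $m^k$ sets. Note that $k\Lambda\le\gamma D$. Moving to $W\in\mathcal W(\gamma^2)$ changes singular values by at most $\gamma^2\sqrt k\le1$. So with probability at least $1-e^{-2\Lambda}$, every such $k\times D$ block of every such $W$ has its singular values in $[\sqrt D/2,2\sqrt D]$.

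Let $h$ be admissible, and take all expectations over the cloud. There $x$ and $-x$ have the same law, and $h(x)-h(-x)=\beta^\top Wx$. Using the symmetry of $\xi$ and the lower bound on the singular values,
$$2\,\mathbb E|h|\ge\mathbb E|\beta^\top Wx|\ge\kappa\,\mathbb E|\beta^\top W\xi|\ge c .$$
For each of the four values of $(\tau,s)$, the function $h$ is $2\sqrt D$-Lipschitz in $\xi$, so its conditional variance is at most $5$. Hence
$$\mathbb Eh^2\le5+4(\mathbb E|h|)^2\le C(\mathbb E|h|)^2 .$$
If $\mathcal R(h)\le\epsilon_0$, the error on the cloud is at most $2\epsilon_0$. For small $\epsilon_0$, Cauchy–Schwarz then gives
$$v_0(h)\ge\mathbb E|h|-2\sqrt{2\epsilon_0\,\mathbb Eh^2}\ge\tfrac12\mathbb E|h|\ge c.\qquad∎$$

**Proof of Lemma 5.3.** Write $v_i(z)$ for the value of $v_i$ on the single neuron $x\mapsto\sigma(z^\top x)$. This is a $1$-Lipschitz function of $z$. Let $z$ be standard Gaussian, and let $\mathbb E'$ denote expectation conditional on $(e_0^\top z,u^\top z)$.

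*Step 1: the means cancel.* Define the $1$-Lipschitz function
$$\Gamma(t)=\mathbb E_{\tau,s}\Big[s\,\sigma\big(\tau(e_0^\top z/\sqrt2+\kappa t)+s\tau^p\rho\,u^\top z\big)\Big],$$
and let $\bar v(z)=\mathbb E_Z\Gamma(Z)$ with $Z\sim\mathcal N(0,1)$. On a gadget, $z^\top\xi_{i,j}$ is standard normal and $y=-s$ is a uniform sign. Thus $\mathbb E'v_i(z)=-\bar v(z)$. The variables $\zeta_i(z)=v_i(z)+\bar v(z)$, for $i\in[N]$, are conditionally independent and centered.

On the cloud, $v_0(z)=\mathbb E_\xi\Gamma(\|\bar z\|\xi_1)$, where $\bar z$ is the $\mathbb R^D$-component of $z$ and $\xi_1$ is the first coordinate of $\xi$. Also, $Z$ has the law of $\|\bar z'\|\xi_1$ for an independent copy $\bar z'$ of $\bar z$. Since $\mathbb E|\xi_1|\le D^{-1/2}$, Theorem A.1 with $k=1$ gives
$$|v_0(z)-\bar v(z)|\le C\sqrt{\Lambda/D}\tag{3}$$
with probability at least $1-e^{-3\Lambda}$.

*Step 2: the fluctuations are small.* Put
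$$U_i=e_0^\top z/\sqrt2+\kappa\,e_i^\top z,\qquad K_i=|u^\top z|+|e_i^\top z|+|e_i'^\top z|,\qquad b=-\tfrac12(1-p)\rho\,u^\top z .$$
Every point of gadget $i$ has $|z^\top x-\tau U_i|\le\theta K_i$. The label is balanced and independent of $\tau$, so $|v_i(z)|\le\theta K_i$.

If $|U_i|>\theta K_i$, the neuron is active exactly on the points with $\tau=\tau_i:=\operatorname{sign}U_i$. In that case
$$v_i(z)=\tfrac14\tau_i\kappa(1-\cos\theta)\,e_i^\top z-\tfrac12\tau_i^p\rho\,u^\top z,$$
so $|v_i(z)-b|\le(\theta^2+p\rho)K_i\le2\theta^{3/2}K_i$. Combining the two bounds,
$$(v_i(z)-b)^2\le4K_i^2\big(\theta^3+\theta^2\,\mathbb I\{|U_i|\le\theta K_i\}\big).\tag{4}$$

Let $t_0=4\sqrt\Lambda$, and suppose $|u^\top z|\le t_0$. Conditionally, $U_i$ has bounded density, $\mathbb E'K_i^4\le Ct_0^4$, and $K_i>3t_0$ has probability at most $4e^{-8\Lambda}\le\theta^2$. Splitting on the event $K_i>3t_0$, we get from (4) that
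$$\mathbb E'(v_i(z)-b)^2\le C\theta^3\Lambda^{3/2}.$$

We have $N\le\gamma^{-2}$ and $N\theta\ge1$. By a union bound and the Chernoff bound, the following all hold with probability at least $1-Ce^{-3\Lambda}$: $|u^\top z|\le t_0$; every $K_i\le3t_0$; and at most $CN\theta\Lambda$ indices have $|U_i|\le3\theta t_0$. On this event, (4) and the identity $\zeta_i=(v_i-b)-\mathbb E'(v_i-b)$ give
$$\sum_{i=1}^N\big(\zeta_i(z)^2+\mathbb E'\zeta_i(z)^2\big)\le V:=CN\theta^3\Lambda^2.\tag{5}$$
Hence (3) and (5) hold for all $m$ initial rows with probability at least $1-Ce^{-2\Lambda}$.

*Step 3: all sub-networks at once.* For a fixed set $\mathcal G$ and a fixed unit vector $\beta$, let
$$X=\sum_r\sum_{i\in\mathcal G}\beta_r\zeta_i(w_{r,1}).$$
Apply Theorem A.2 conditionally on the $e_0$- and $u$-coordinates of all rows. The probability that $X\ge t$ and (5) holds for every row is at most $e^{-t^2/(2V)}$.

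Take a union bound over the $2^N$ sets $\mathcal G$, the at most $m^k$ supports, and a $\frac12$-net of $5^k$ unit vectors on each support. Outside a further event of probability $e^{-2\Lambda}$, we get $X\le C\sqrt{V(N+k\Lambda)}$ for all $\mathcal G$ and all $k$-sparse unit vectors $\beta$.

Since $\|\beta\|_1\le\sqrt k$ and $|\mathcal G|\ge N/2$, the quantity in the lemma is at most
$$2\gamma^2\sqrt k+C\sqrt{\frac{k\Lambda}{D}}+\frac CN\sqrt{V(N+k\Lambda)}\ \le\ 2\gamma^2\sqrt k+C\sqrt{\frac{k\Lambda}{D}}+C\theta^{3/2}\Lambda+C\theta\rho\,\Lambda^{3/2}\sqrt k .$$
The first term accounts for moving from $W_1$ to $W$.

Now $\sqrt k\le\gamma^{-\alpha/2}\Lambda^{-3}$ and $\theta\rho\le C\gamma^{\alpha/2}\Lambda$, so the first, second and fourth terms sum to at most $C\Lambda^{-1/2}$. Finally, $\theta^{3/2}\le\rho$, and $k\ge1$ forces $\Lambda\le\gamma^{-2/3}$. So the third term is at most $C\gamma^{1/3}$. ∎

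**Proof of Theorem 4.1.** The zero function has error one, and positive rescaling does not change the error. It therefore suffices to consider admissible $h$, with $k$ as large as allowed. Take $\epsilon_0\le1/32$ small enough for Lemma 5.2. Lemmas 5.2 and 5.3 hold together with probability at least $1-e^{-\Lambda}=1-\gamma/m$.

Suppose $\mathcal R(h)<\epsilon_0$. Each gadget point has mass at least $1/(16N)$, so the set $\mathcal G$ of gadgets on which $h$ makes no error has size at least $N/2$. For $i\in\mathcal G$ we have $v_i(h)\ge0$. The two lemmas then give $c\le C(\gamma^{1/3}+\Lambda^{-1/2})$. Since $\Lambda\ge\ln(1/\gamma)$, this is false for $\gamma\le\gamma_0$. ∎

The proof of Lemma 5.4 needs a covering bound and a bound on products of forms. Neither depends on the dimension.

**Lemma B.1.** *Let $\Phi$ map the unit sphere into a Hilbert space, with $|\langle\Phi(x),\Phi(x')\rangle|\le V|x^\top x'|^n$. Let $P$ be an orthogonal projection of rank at most $N$, where $N\ge1$. Let $t>0$ and $K=2NV/t$. Then the set $\{x:\|P\Phi(x)\|^2\ge t\}$ is empty, or is covered by at most $2K$ balls of radius $\sqrt{2\ln K/n}$ centered on the sphere.*

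**Proof.** If the set is nonempty, then $t\le V$ and $K\ge2$. Choose points $x_i$ from it greedily, each outside the balls around $\pm x_{i'}$ for all earlier $i'$. Distinct chosen points satisfy $|x_i^\top x_{i'}|^n\le1/K$.

Suppose $\lfloor K\rfloor+1$ points are chosen. The Gram matrix of their images has absolute row sums at most $2V$, and hence operator norm at most $2V$. Then
$$Kt<\sum_i\|P\Phi(x_i)\|^2\le2VN=Kt,$$
a contradiction. ∎

**Lemma B.2.** *Let $P$ be an orthogonal projection of rank at most $N$ on the symmetric tensors of order $j$, where $N,j\ge1$ are integers. Let $Q(x)=\|Px^{\otimes j}\|^2$. Every form $G$ of degree $n$ satisfies*
$$\|QG\|^2\le\Big(1+(N-1)\frac j{j+n}\Big)\|G\|^2 .$$

**Proof.** Let $M_G$ be multiplication by $G$ on forms of degree $j$. For a positive semidefinite operator, let $\Sigma(\cdot)$ be the sum of its $N$ largest eigenvalues. This functional is subadditive.

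Write $Q=\sum_iE_i^2$ for an orthonormal basis $(E_i)$ of the range of $P$. Then $QG$ is the symmetrization of $\sum_iE_i\otimes(E_iG)$, so
$$\|QG\|^2\le\sum_i\|E_iG\|^2\le\Sigma(M_G^*M_G).$$
We show that $\Sigma(M_G^*M_G)$ obeys the stated bound for all $j,n\ge0$ with $j+n\ge1$, by induction on $j+n$. The cases $j=0$ and $n=0$ are immediate.

For a form $E$ of degree $j$, the quantity $\|EG\|^2$ is the average of $\langle E\otimes G,\pi(E\otimes G)\rangle$ over all permutations $\pi$ of the $j+n$ indices. Suppose $\pi$ moves exactly $k$ of the first $j$ indices into the last $n$ positions. By symmetry of $E$ and $G$, the inner product is then the squared norm of their contraction along $k$ indices.

That squared norm equals $\sum_{\mathbf i}\|M_{G_{\mathbf i}}^*E\|^2$. Here $G_{\mathbf i}$, for $\mathbf i\in[d]^{n-k}$, is the form of degree $k$ obtained by fixing $n-k$ indices of $G$, and $M_{G_{\mathbf i}}$ acts on forms of degree $j-k$. Thus
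$$M_G^*M_G=\mathbb E_k\sum_{\mathbf i}M_{G_{\mathbf i}}M_{G_{\mathbf i}}^*,\qquad\sum_{\mathbf i}\|G_{\mathbf i}\|^2=\|G\|^2,\qquad\mathbb E\,k=\frac{jn}{j+n}.$$
The operators $MM^*$ and $M^*M$ have the same nonzero eigenvalues. The induction hypothesis applies at total degree $j<j+n$, and gives
$$\Sigma(M_G^*M_G)\le\mathbb E_k\Big[1+(N-1)\frac{j-k}j\Big]\|G\|^2=\Big(1+(N-1)\frac j{j+n}\Big)\|G\|^2.\qquad∎$$

**Proof of Lemma 5.4.** Suppose the degrees in $f=\sum_nf_n$ all lie in $\{1,2,4,6,\dots\}$. By Theorem A.3, the function $\varphi_f=\sum_n\langle f_n,H_n\rangle/\hat\sigma_n$ satisfies
$$f(x)=\mathbb E[\varphi_f(z)\sigma(z^\top x)]\ \text{ for unit }x,\qquad\|\varphi_f\|_{L^2}\le C\|f\|_*.\tag{6}$$
So it suffices to find such an $f$ whose margin is large relative to $\|f\|_*$.

*Step 1: smoothing.* With $z'$ an independent copy of $z$, let
$$G(x)=\mathbb E\big[\langle\psi(z),x\rangle\,\mathbb I\{(z\cos\gamma+z'\sin\gamma)^\top x\ge0\}\big].$$
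The indicator differs from $\mathbb I\{z^\top x\ge0\}$ with probability $\gamma/\pi$.

By Theorem A.3, $G=\sum_nG_n$ with $G_n=\sqrt n\,\hat\sigma_n\cos^{n-1}(\gamma)\Psi_n$, where $\Psi_n$ is the symmetrization of $\mathbb E[\psi(z)\otimes H_{n-1}(z)]$. Bessel's inequality gives $\sum_n\|\Psi_n\|^2\le1$. Also, $n\cos^{2(n-1)}\gamma\le1/\sin^2\gamma$. Therefore
$$yG(x)\ge\gamma/2\ \text{ a.s.},\qquad\sum_nn^{3/2}\|G_n\|^2\le C,\qquad\|G\|_*\le C/\gamma.\tag{7}$$
Distances on the sphere are at most $2$, so (6) and (7) prove the general case.

If $\mathcal D$ is even, replace $G$ by $(G(x)+G(-x))/2$. If $x_d=1/\sqrt2$, replace $G_1$ by the quadratic form $\sqrt2\,x_dG_1$. Either way (7) still holds, and $G$ now has only even degrees.

*Step 2: where truncation fails.* Let $l_*=\lceil\log_2\gamma^{-1/3}\rceil$. For $0\le l<l_*$, define
$$n_l=4^l\gamma^{-4/3},\qquad G^{(l)}=\sum_{n\le n_l}G_n,\qquad\mathcal X_l=\{x:\ \|x\|=1,\ |G(x)-G^{(l)}(x)|\ge\gamma/4\}.$$
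The map $\Phi(x)=(n^{-3/4}x^{\otimes n})_{n>n_l}$ satisfies the hypothesis of Lemma B.1 with exponent $n_l$ and $V=Cn_l^{-1/2}$. By (7), $G-G^{(l)}=\langle v,\Phi\rangle$ for a vector $v$ with $\|v\|\le C$. Consequently,
$$|G-G^{(l)}|\le Cn_l^{-1/4}\le C\gamma^{1/3}\quad\text{on the sphere}.\tag{8}$$
Apply Lemma B.1 with $t=c\gamma^2$ and $P$ the projection onto $v$. It covers $\mathcal X_l$ by at most $N_l=\lceil C2^{-l}\gamma^{-4/3}\rceil$ balls of squared radius $C\ln(1/\gamma)/n_l$.

*Step 3: cutoffs and anchors.* For $4^l\le j<2\cdot4^l$, let $P_{l,j}$ project onto the span of the tensors $x'^{\otimes j}$, where $x'$ ranges over the centers of these balls. Put
$$Q_{l,j}(x)=\|P_{l,j}x^{\otimes j}\|^2,\qquad\chi_l=1-4^{-l}\sum_jQ_{l,j}.$$
On the sphere, $0\le\chi_l\le1$. For any center $x'$, we have $Q_{l,j}(x)\ge(x^\top x')^{2j}\ge1-j\|x-x'\|^2$. Hence
$$\chi_l\le C\gamma^{4/3}\ln(1/\gamma)\quad\text{on }\mathcal X_l.\tag{9}$$

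If $\chi_l(x)<1/2$, then $Q_{l,j}(x)>1/2$ for some $j$. Apply Lemma B.1 with $\Phi(x)=x^{\otimes j}$ for each $j$. This covers $\{\chi_l<1/2\}$ by at most $8\cdot4^lN_l$ balls of radius $C2^{-l}\sqrt{\ln(1/\gamma)}$.

Let $\mathcal A$ consist of the centers of these larger balls for all $l<l_*$, together with one arbitrary unit vector. Then $|\mathcal A|\le C\gamma^{-5/3}\le\gamma^{-2}$. Our separator is
$$f=2^{-l_*}G+\sum_{l<l_*}2^{-l}\chi_lG^{(l)},$$
which has only even degrees.

*Step 4: the margin of $f$.* Fix $(x,y)$ with $yG(x)\ge\gamma/2$. The first term contributes at least $\gamma^{4/3}/4$ to $yf(x)$.

If $x\notin\mathcal X_l$, level $l$ contributes at least $2^{-l}\chi_l(x)\gamma/4\ge0$. If $x\in\mathcal X_l$, it contributes at least $-C2^{-l}\gamma^{5/3}\ln(1/\gamma)$, by (8) and (9). The negative contributions total at most $\gamma^{4/3}/8$ in absolute value.

Let $l$ be the first level with $\chi_l(x)\ge1/2$, or let $l=l_*$ if there is none. If $l<l_*$, then $x\notin\mathcal X_l$ by (9), so this level contributes at least $2^{-l}\gamma/8$. If $l=l_*$, then $2^{-l}\le\gamma^{1/3}$. In both cases,
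$$yf(x)\ge\gamma(\gamma^{1/3}+2^{-l})/16 .$$
If $l\ge1$, then $\chi_{l-1}(x)<1/2$, so $\operatorname{dist}(x,\mathcal A)\le C2^{-l}\sqrt{\ln(1/\gamma)}$. The same bound is trivial for $l=0$. Thus
$$yf(x)\ge\frac{c\gamma}{\sqrt{\ln(1/\gamma)}}\big(\gamma^{1/3}+\operatorname{dist}(x,\mathcal A)\big).\tag{10}$$

*Step 5: the norm of $f$.* Fix $l$ and write $J=4^l$. Our parameters satisfy $N_lJ^{3/2}\le Cn_l$. By (7), $\|G^{(l)}\|_*^2\le Cn_l$. We bound the remaining part of $\chi_lG^{(l)}$ in two ranges of degrees.

For $n\le J$, Lemma B.2 gives $\|Q_{l,j}G_n\|_*^2\le CJ^{5/2}N_l\|G_n\|^2$. These forms have distinct degrees as $j$ varies, so
$$\Big\|\frac1J\sum_jQ_{l,j}G_n\Big\|_*^2\le CN_lJ^{3/2}\|G_n\|^2\le Cn_l\|G_n\|^2 .$$
By (7) and Cauchy–Schwarz, $\sum_n\|G_n\|\le C$. So the terms with $n\le J$ have total norm at most $C\sqrt{n_l}$.

For $J<n\le n_l$, Lemma B.2 gives
$$\|Q_{l,j}G_n\|_*^2\le C(n+N_lJ)\,n^{3/2}\|G_n\|^2\le Cn_l\,n^{3/2}\|G_n\|^2 .$$
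For fixed $j$ these forms have distinct degrees as $n$ varies. By (7), their sum has norm at most $C\sqrt{n_l}$. Averaging over $j$ preserves this bound.

Altogether, $\|2^{-l}\chi_lG^{(l)}\|_*\le C\gamma^{-2/3}$. By (7), the same bound holds for $2^{-l_*}G$. Hence $\|f\|_*\le C\gamma^{-2/3}\ln(1/\gamma)$. Combining this with (6) and (10) proves the lemma. ∎

**Proof of Theorem 4.2.** Take $\varphi,\mathcal A,\mu,\omega$ from Lemma 5.4, and put $\nu=\mu\omega$. In both cases, $\nu\ge c\gamma^2L^{-3/2}$ and $\sqrt{|\mathcal A|}\le\omega/\mu$. For a large absolute constant $C_1$, set
$$k=C_1L^2/\mu^2,\qquad I=\lceil\log_2\omega^{-2}\rceil,\qquad n=2^Ik,\qquad t_0=5\sqrt L .$$
Choose $M\in[16t_0/\nu,17t_0/\nu]$ so that $m_0=2Mn$ is an integer. Then $m_0\le C\gamma^{-6}L^7\le e^{7L}$. We use only the first $m_0$ neurons, and write $z_r=w_{r,1}$.

Let $\bar\varphi$ be $\varphi$ clipped to $[-M,M]$, and let $\bar\sigma(t)=\sigma(t)\mathbb I\{|t|\le t_0\}$.

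*The mask.* Put each neuron $r\le m_0$ in a set $S_0$, independently, with probability $\max\{a_r\bar\varphi(z_r),0\}/M$. Given $S_i$, apply Theorem A.4 to the vectors
$$v_r=\frac1{\sqrt2}\left(\mathbf e_r,\ \frac{(a_r\bar\sigma(z_r^\top x'))_{x'\in\mathcal A}}{t_0\sqrt{|\mathcal A|}}\right),\qquad r\in S_i,$$
where $\mathbf e_r$ is a standard basis vector. These have norm at most one. Let $S_{i+1}$ be the smaller of the two sign classes. The mask $B$ keeps $S_I$.

The construction does not depend on the test point. Fix $(x,y)$ satisfying (2). Let $x'$ be a nearest anchor, and put
$$\Delta=\|x-x'\|,\qquad g_i=\sum_{r\in S_i}a_r\sigma(z_r^\top x).$$
Each estimate below fails with probability at most $e^{-3L}$. First, by a union bound, all $r\le m_0$ satisfy
$$|z_r^\top x|\le t_0,\qquad|z_r^\top x'|\le t_0,\qquad|z_r^\top(x-x')|\le t_0\Delta.\tag{11}$$

*Sampling.* Each neuron enters $S_0$ with probability $\mathbb E|\bar\varphi|/(2M)\le1/(2M)$. The Chernoff bound gives $|S_0|\le2n$.

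The sum $\sum_{r\in S_0}a_r\bar\sigma(z_r^\top x)$ equals $g_0$ under (11). Its mean is $n\,\mathbb E[\bar\varphi(z)\bar\sigma(z^\top x)]$, its variance is at most $nt_0^2$, and its terms are bounded by $t_0$. By Bernstein's inequality, it is within $CL\sqrt n\le n\nu/8$ of its mean.

With $Z=z^\top x$, the truncation error is
$$\big|\mathbb E[\varphi\,\sigma(Z)-\bar\varphi\,\bar\sigma(Z)]\big|\le\frac{t_0}M+\sqrt{\mathbb E[Z^2\mathbb I\{|Z|>t_0\}]}\le\frac\nu{16}+2e^{-t_0^2/8}\le\frac\nu8 .$$
Together with (2), these bounds give $yg_0\ge\frac34n\mu(\omega+\Delta)$.

*Halving.* We have $g_{i+1}=(g_i\pm Y_i)/2$, where $Y_i=\sum_{r\in S_i}\varepsilon_ra_r\sigma(z_r^\top x)$. Under (11), $Y_i=\langle\lambda,\sum_r\varepsilon_rv_r\rangle$ for
$$\lambda=\sqrt2\Big(\big(a_r(\sigma(z_r^\top x)-\sigma(z_r^\top x'))\big)_{r\in S_i},\ t_0\sqrt{|\mathcal A|}\,\mathbf e_{x'}\Big),\qquad\|\lambda\|^2\le2t_0^2\big(|S_i|\Delta^2+|\mathcal A|\big).$$
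Theorem A.4, applied conditionally on the initialization and $S_i$, gives $|Y_i|\le CL\big(\sqrt{|S_i|}\,\Delta+\sqrt{|\mathcal A|}\big)$. Since $|S_i|\le2k\,2^{I-i}$, for large $C_1$ we get
$$|g_I-2^{-I}g_0|\le\sum_{i<I}2^{i-I}|Y_i|\le CL\big(\sqrt k\,\Delta+\sqrt{|\mathcal A|}\big)\le\tfrac14k\mu(\omega+\Delta).$$

*Conclusion.* For almost every $(x,y)$, we have shown that
$$|S_I|\le2k\qquad\text{and}\qquad yg_I\ge k\nu/2,\tag{12}$$
except with probability at most $(I+3)e^{-3L}\le\epsilon\delta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over the initialization and the construction, (12) holds on a set of examples of mass at least $1-\epsilon$. In particular, such a mask exists with probability at least $1-\delta$ over the initialization.

Moving to any $W\in\mathcal W(\gamma^2/L^2)$ changes $g_I$ by at most $2k\gamma^2/L^2$, which is less than $k\nu/2$ for $\gamma\le\gamma_0$. Those examples therefore remain correctly classified. Finally, $2k\le C\gamma^{-4}L^2$ in the first case and $2k\le C\gamma^{-10/3}L^5$ in the second. ∎
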